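\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\tO}{\widetilde O}
\newcommand{\EO}{\mathrm{EO}}
\newcommand{\ex}{\bar f}

\title{A Note on Non-trivial Submodular Function Minimization\\ without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The isolating cut lemma reduces non-trivial minimization of a symmetric submodular function to ordinary submodular minimization. We give a randomized black-box reduction that needs no symmetry. The squared sizes of its instances sum to $\tO(n^2)$, and the exponent two is best possible. As a result, a non-trivial minimizer of any integer-valued submodular function can be found in $\tO(n^2\,\EO+n^3)$ time, where $\EO$ is the time of one evaluation.
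\end{abstract}

\section{Introduction}

A \emph{non-trivial minimizer} of a submodular function $f:2^V\to\mathbb R$ is a set of least value other than $\emptyset$ and $V$. Global minimum cuts of graphs, hypergraphs and directed graphs are examples. Extending the isolating cut lemma of Li and Panigrahi \cite{LP20}, Mukhopadhyay and Nanongkai \cite{MN21} showed that for \emph{symmetric} $f$ the problem reduces to instances of submodular function minimization (SFM) of total size\footnote{We write $n=|V|$. Logarithms are binary, and $\tO(\cdot)$ hides factors polylogarithmic in $n$. High probability means $1-n^{-c}$ for any desired constant $c$.} $\tO(n)$. Chekuri and Quanrud \cite{CQ21} found this independently, and it has since been extended to Gomory--Hu trees of symmetric functions \cite{KK25}. For general $f$, the best reduction we know of in the literature solves $\Theta(n)$ instances of size $\Theta(n)$; see Graur, Pollner, Ramaswamy and Weinberg \cite{GPRW20}. For the special case of directed graphs, Fleischmann, Li, Saranurak and Wang \cite{FLSW26} recently gave a reduction to maximum flows of near-linear total size.

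This note removes the symmetry assumption from the main theorem of \cite{MN21}. We reduce the problem, for every submodular $f$, to SFM instances whose \emph{squared} sizes sum to $\tO(n^2)$. The trivial reduction gives $\Theta(n^3)$ in this measure. Thus, for any SFM algorithm whose running time grows at least quadratically, a non-trivial minimizer costs only a polylogarithmic factor more than one minimization. The bound does not depend on the values of $f$. The linear bound on total size in \cite{MN21} is a stronger guarantee for symmetric functions, but we prove that it cannot hold in general, and that no exponent below two can.

We borrow one main idea from the \emph{approximation} algorithms of Quanrud \cite{Qua25} and Mosenzon \cite{Mos25} for directed minimum cut: once large sets are penalized, divide and conquer on the terminals works on ever smaller instances. The penalty changes the minimizer. Our main work is to recover the exact one, and to decide which terminals can share an instance when there is no graph. Our lower bound adapts the functions used in \cite{GPRW20} to show that $\binom n2$ evaluations are needed.

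\paragraph{Organization.} Section~\ref{sec:main} states and proves the reduction, and Section~\ref{sec:lower} shows that its exponent is optimal. Section~\ref{sec:time} derives the running time. Section~\ref{sec:list} applies it to listing sets in order of value.

\section{Extension to asymmetric submodular functions}\label{sec:main}

Let $\cA$ be an SFM algorithm. A \emph{call} to $\cA$ is given by sets $A\subseteq W\subseteq V$ and a vector $w\in\mathbb R^W$. It returns the inclusion-wise minimal (or, on request, maximal) minimizer of $f(S)+w(S)$ over $A\subseteq S\subseteq W$, together with its value. Here $w(S)=\sum_{v\in S}w_v$. This is SFM on the ground set $W\setminus A$. The \emph{size} of the call is $|W\setminus A|+1$, so an evaluation is a call of size one. The \emph{cost} of an algorithm is the sum of the squared sizes of its calls.

\begin{theorem}\label{thm:main}
Let $f$ be any real-valued submodular function on $n\ge2$ elements. There is a randomized algorithm $\cB$, accessing $f$ only through calls to $\cA$, that
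\begin{enumerate}
\item has cost $\tO(n^2)$, and
\item makes its calls in $\log^{O(1)}n$ parallel rounds and uses $\tO(n^2)$ further operations.
\end{enumerate}
With high probability, the output of $\cB$ is a non-trivial minimizer of $f$.
\end{theorem}

\begin{remark}
If a call of size $s$ takes time $\tau(s)$ and $\tau(s)/s^2$ is non-decreasing, then $\cB$ takes time $\tO(\tau(n))$. The proof gives cost $O(n^2\log^{20}n)$; we have not optimized the logarithms.
\end{remark}

Fix $v\in V$. It suffices to minimize both $f$ and $S\mapsto f(V\setminus S)$ over the non-empty subsets of $V\setminus\{v\}$. A call for the second function becomes a call for $f$ after complementing the sets and negating $w$. So from now on we minimize over all \emph{non-empty} subsets of a ground set, again called $V$, of at most $n$ elements.

For the analysis, fix an optimal set $X$ and put $\lambda=f(X)$. The \emph{excess} $\ex(S)=f(S)-\lambda$ is non-negative for $S\ne\emptyset$. Let $\ell=\lceil100\log n\rceil$. A power of two $k$ is \emph{correct} if $k/2<|X|\le k$. The following theorem takes the place of the isolating set lemma.

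\begin{theorem}[Splitting lemma]\label{thm:split}
Given $P\subseteq V$ with $m=|P|\ge1$ and a power of two $k$, a randomized procedure of cost $O(\ell^{18}m^2)$ outputs non-empty sets called \emph{candidates}, and non-empty sets $P_1,P_2,\ldots\subseteq P$ called \emph{pieces}, such that:
\begin{enumerate}
\item $\sum_i|P_i|^2\le\frac78m^2$.
\item If $X\subseteq P$ and $k$ is correct, then with probability at least $1-2/\ell$ the procedure \emph{succeeds}: some candidate is optimal or some piece contains $X$.
\end{enumerate}
It uses $\ell^{O(1)}$ rounds of calls and $\tO(m^2)$ further operations.
\end{theorem}

We first deduce Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each power of two $k<2n$, apply the procedure to $V$ and recursively to all pieces, keeping $k$ fixed. The squared sizes of the pieces at depth $d$ sum to at most $(7/8)^dn^2$. Hence the recursion costs $O(\ell^{18}n^2)$ and has at most $12\log n$ levels, each of which can be run in parallel. For the correct $k$, follow one piece containing $X$ down the recursion. The probability of a failure on this path is at most $(2/\ell)\cdot12\log n<1/4$. Otherwise the path ends with an optimal candidate. Repeat everything $O(\log n)$ times and return the best candidate.
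\end{proof}

The proof of Theorem~\ref{thm:split} uses two lemmas. For $\emptyset\ne A\subseteq W$, $t\in W$, numbers $\alpha,\beta\ge0$ and a vector $z\ge0$, define
\begin{align*}
F_W(A)&=\min\{f(S):A\subseteq S\subseteq W\},\\
M^W_\beta(A,z)&=\text{the minimal minimizer of }f(S)+\beta\bigl(|S|-z(S)\bigr)\text{ over }A\subseteq S\subseteq W,\\
B_W(t,\alpha)&=\text{the maximal minimizer of }f(S)-\alpha|S|\text{ over }\{t\}\subseteq S\subseteq W.
\end{align*}
Each takes one call. We omit $z$ when it is zero, and we call $B_W(t,\alpha)$ a \emph{ball}. Part (a) below is the monotonicity theorem of Topkis \cite{Top78}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $A\subseteq A'$ and $z\le z'$, then $M^W_\beta(A,z)\subseteq M^W_\beta(A',z')$. If $\beta\ge\beta'$, then $M^W_\beta(A)\subseteq M^W_{\beta'}(A)$.
\item[(b)] If $t\in A\subseteq C\subseteq W$ and $f(C)\le F_W(\{t\})+\beta$, then $M^W_\beta(A)\subseteq C$.
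\item[(c)] The ball $B=B_W(t,\alpha)$ contains every $u\in W$ with $F_W(\{t,u\})\le F_W(\{t\})+\alpha$, and $f(B)\le F_W(\{t\})+\alpha(|W|-1)$. If $X\subseteq W$, then $B$ contains $X$ or is disjoint from it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In both cases the two sets $S,S'$ minimize $g=f+w$ and $g'=f+w'$ with $w\ge w'$. Submodularity gives $g(S\cap S')+g'(S\cup S')\le g(S)+g'(S')$. Since $g'(S\cup S')\ge g'(S')$, we get $g(S\cap S')\le g(S)$. Minimality of $S$ gives $S\subseteq S'$.

(b) For $S=M^W_\beta(A)$ we have $f(S\cap C)\le f(S)+f(C)-f(S\cup C)\le f(S)+\beta$. If $S\not\subseteq C$, then $S\cap C$ is a smaller feasible set whose objective value is no larger, a contradiction.

(c) If $S$ attains $F_W(\{t,u\})$, then $f(B\cup S)\le f(B)+f(S)-f(B\cap S)\le f(B)+\alpha$. Maximality of $B$ forces $S\subseteq B$. The bound on $f(B)$ follows by comparing $B$ with a set attaining $F_W(\{t\})$. Finally, if $B$ meets $X$, then $f(B\cup X)\le f(B)+f(X)-f(B\cap X)\le f(B)$, so $X\subseteq B$.
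\end{proof}

A \emph{block} of length $r$, where $r$ is a power of two, is a set of integers $\{(a-1)r+1,\ldots,ar\}$. The next lemma is a two-dimensional form of the divide and conquer in \cite{Qua25,Mos25}.

\begin{lemma}\label{lem:grid}
Let $|U|\le m$, let $s\ge1$, and let $d\le q$ be powers of two. Let $A_1,\ldots,A_q\subseteq U$, and let $z_1,\ldots,z_q\ge0$ be vectors. Write $A_I=\bigcup_{i\in I}A_i$ and $z_J=\sum_{j\in J}z_j$. Suppose that
\[
|M^U_\beta(A_I,z_J)|\le s|I|
\]
for all blocks $I,J\subseteq\{1,\ldots,q\}$ with $|I|=|J|\le d$ and $A_I\ne\emptyset$. Then all sets $M^U_\beta(A_i,z_j)$ with $A_i\ne\emptyset$ can be computed in $1+\log d$ rounds at cost $O\bigl((q/d)^2m^2+(qs)^2\log d\bigr)$.
\end{lemma}

\begin{proof}
Solve the pairs of blocks of length $d$ directly. For a pair $I,J$ of length $r<d$, let $I',J'$ be the enclosing blocks of length $2r$. By Lemma~\ref{lem:basic}(a), we may take $W=M^U_\beta(A_{I'},z_{J'})$ in the call for $I,J$. So length $r$ needs at most $(q/r)^2$ calls, each with $|W|\le2sr$.
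\end{proof}

We now describe the procedure of Theorem~\ref{thm:split}. Steps 1--3 find a range of $O(\log n)$ penalties $\beta$. For each of them, Step 4 grows a set around each group of terminals. If the growth around a terminal of $X$ stays small, it yields a small piece containing $X$. Sets that grow large must collide, and the collisions show how to group their terminals for the next penalty. Step 5 handles the terminals that remain at the end.

The procedure stops at once if it runs out of terminals, or if a sample or a set computed in Lemma~\ref{lem:grid} exceeds the size bound stated for it. Its resource bounds therefore hold on every run. Empty pieces are discarded. In the analysis we assume that $X\subseteq P$, that $k$ is correct, that no failure event named so far has occurred, and that the procedure has not already succeeded.

\paragraph{Step 1: sampling.} Let $\nu=m\ell/k$. Form the set $T$ of \emph{terminals} by taking each element of $P$ independently with probability $\min(1,\ell/k)$. Since $m\ge|X|>k/2$, except with probability $e^{-\ell/2}+e^{-\ell/6}$ we have $T\cap X\neq\emptyset$ and $|T|\le2\nu$. Fix $x\in T\cap X$.

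If $m<2^{15}\ell^6k$, output the candidate $M^P_0(\{t\})$ for each $t\in T$ and stop. This takes $O(\ell^7)$ calls, and the candidate for $x$ is optimal.

Otherwise let $\sigma=4k\ell^2$, let $p$ be the power of two in $[64\nu,128\nu)$, and let $\rho$ be the largest power of two with
\begin{equation}\label{eq:rho}
16\,\ell\,p\,\sigma^2\rho\le m^2 .
\end{equation}
From $256m\ell^3\le p\sigma<512m\ell^3$ we get $1\le\rho\le p$, $6\sigma\rho\le m$ and $p/\rho=O(\ell^7)$. For a power of two $r\le\rho$, a \emph{batch of level $r$} is an application of Lemma~\ref{lem:grid} with $q=p/r$, $d=\rho/r$ and $s=4\sigma r$. Every batch costs $O(\ell^{14}m^2)$.

Form $R$ by taking each element of $P$ independently with probability $1/(k\ell)$, and let $Q=P\setminus R$.

\begin{claim}\label{clm:R}
Except with probability $1/\ell+m^2e^{-\ell}$, we have $X\subseteq Q$, and every set $M^P_\gamma(\{t,u\})$ with $t,u\in P$ and $\gamma\ge0$ that lies in $Q$ has at most $\sigma/4$ elements.
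\end{claim}

\begin{proof}
The set $R$ meets $X$ with probability at most $1/\ell$. For fixed $t,u$, the sets $M^P_\gamma(\{t,u\})$ form a chain by Lemma~\ref{lem:basic}(a). If some member has more than $k\ell^2$ elements, $R$ misses the smallest such member with probability at most $e^{-\ell}$. Take a union bound over $t,u$.
\end{proof}

If $|Q|\le3m/4$, output the piece $Q$ and stop. Otherwise define, for the analysis,
\[
\Delta^*=\min\{\ex(S):S\subseteq Q,\ |S|>3m/4\}.
\]

\paragraph{Step 2: a large set of small excess.} Repeat $\ell$ times: draw $t,u\in Q$ uniformly and independently, and compute $B_Q(t,\alpha)$ for $\alpha=F_Q(\{t,u\})-F_Q(\{t\})$. Among these balls, let $U$ minimize $f$ subject to $|U|\ge m/4$; stop if none qualifies. Output the candidate $U$ and the piece $Q\setminus U$.

\begin{claim}\label{clm:U}
Except with probability $(3/4)^\ell$, the set $U$ exists and $\ex(U)\le m\Delta^*$.
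\end{claim}

\begin{proof}
Let $S^*$ attain $\Delta^*$. For each $t$, at least half of the elements $u\in S^*$ have the property that $F_Q(\{t,v\})\le F_Q(\{t,u\})$ for at least half of the $v\in S^*$. With probability at least $\frac34\cdot\frac38>\frac14$, a trial draws $t\in S^*$ and such a $u$. Then $\alpha\le\Delta^*$ and $F_Q(\{t\})\le\lambda+\Delta^*$. By Lemma~\ref{lem:basic}(c), the ball has at least $3m/8$ elements and excess at most $m\Delta^*$.
\end{proof}

By Lemma~\ref{lem:basic}(c), either $X\subseteq Q\setminus U$ and we have succeeded, or $X\subseteq U$. Assume the latter. Replace $T$ by $T\cap U$, and write $M_\beta$ for $M^U_\beta$. Place the terminals in distinct \emph{slots} among $1,\ldots,p$, arbitrarily. Let $T_I$ be the set of terminals whose slots lie in the block $I$.

\paragraph{Step 3: estimating the excess of $U$.} Choose any $t_0\in U$ and compute $\gamma=f(U)-F_P(\{t_0\})$. Then $0\le\gamma\le\ex(U)$. For the analysis, let $C_t=M^P_\gamma(\{t_0,t\})$ for $t\in T$. Lemma~\ref{lem:basic}(b) gives $C_t\subseteq U\subseteq Q$. Claim~\ref{clm:R} and a comparison of $C_t$ with $U$ now give
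\begin{equation}\label{eq:C}
|C_t|\le\sigma/4,\qquad f(C_t)\le f(U)+\gamma(m-1)=F_P(\{t_0\})+\gamma m .
\end{equation}
Let $\eta=\gamma m^2$. For $T_I\ne\emptyset$ let $C=\bigcup_{t\in T_I}C_t$. Form this union one set at a time. Each intersection that arises contains $t_0$, so by submodularity each new set raises $f$ by at most $\gamma m$. Hence $f(C)\le F_P(\{t_0\})+\eta\le F_U(\{t_0\})+\eta$. By Lemma~\ref{lem:basic}(b), $M_\eta(T_I\cup\{t_0\})$ lies in $C$, and so has at most $\sigma|I|/4$ elements.

Thus a batch of level $1$, with all $z_j=0$, computes $M_\eta(\{t_0,t\})$ for all $t\in T$. One more call inside each of these sets gives $M_\eta(\{t\})$. Compute
\[
\mu=\min_{t\in T}f\bigl(M_\eta(\{t\})\bigr),\qquad \Delta=f(U)-\mu+\eta m .
\]
Comparing $M_\eta(\{x\})$ with $X$ shows $\lambda\le\mu\le\lambda+\eta m$. Therefore
\begin{equation}\label{eq:Delta}
\ex(U)\le\Delta\le\ex(U)+\gamma m^3\le2m^4\Delta^* .
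\end{equation}
If $\Delta\le0$, stop; the candidate $U$ is then optimal.

\paragraph{Step 4: growing sets.} Go through the \emph{scales} $\beta=m\Delta,\ m\Delta/2,\ m\Delta/4,\ldots$, ending with the first one below $\Delta/(2m^6)$. There are at most $7\log m+3\le\ell$ of them. At scale $\beta$ define, for $\emptyset\ne A\subseteq U$,
\[
h(A)=\min_{A\subseteq S\subseteq U}\bigl(\ex(S)/\beta+|S|\bigr),\qquad h(D\mid A)=h(A\cup D)-h(A).
\]
The function $h$ is monotone, $h(A)\ge|A|$, and $h(X)=|X|$. Halving $\beta$ at most doubles $h$. If $A\cap A'\ne\emptyset$, then submodularity of $f$, applied to sets attaining $h(A)$ and $h(A')$, gives $h(A\cup A')+h(A\cap A')\le h(A)+h(A')$. Consequently
\begin{align}
h(A\cup A')&\le h(A)+h(A')&&\text{if }A\cap A'\ne\emptyset,\label{eq:subadd}\\
h(D\mid A')&\le h(D\mid A)&&\text{if }\emptyset\ne A\subseteq A'.\label{eq:dim}
\end{align}
Comparing $S=M_\beta(A,z)$ with a set attaining $h(A)$ gives
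\begin{equation}\label{eq:size}
|S|\le h(S)\le\ex(S)/\beta+|S|\le h(A)+z(S\setminus A).
\end{equation}

We maintain the following invariant at the start of each scale:
\begin{equation}\label{eq:inv}
x\in T,\quad\text{and}\quad h(T_I)\le\sigma|I|\ \text{ for every block $I$ with $|I|\le\rho$ and }T_I\ne\emptyset .
\end{equation}
By \eqref{eq:C} and \eqref{eq:Delta}, $\ex(C_t)\le m\ex(U)\le m\Delta$. So at the first scale $h(\{t_0,t\})\le1+\sigma/4\le\sigma$, and \eqref{eq:subadd} gives the invariant. Each scale has three parts.

\paragraph{Step 4a: filtering.} Compute $M_\beta(\{t\})$ for all $t\in T$. By \eqref{eq:size} and \eqref{eq:inv}, a batch of level $1$ suffices. This reveals the numbers $h(\{t\})$ up to a common additive constant. Delete from $T$ every terminal whose number exceeds the smallest by more than $k$. Since $0\le h$ and $h(\{x\})\le k$, the terminal $x$ remains, and
\begin{equation}\label{eq:single}
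h(\{t\})\le2k\qquad\text{for all remaining }t\in T .
\end{equation}

\paragraph{Step 4b: growth.} Each block $I$ with $|I|\le\rho$ and $T_I\ne\emptyset$ holds a set $G_I$, initially $T_I$, and a \emph{charge}, initially zero. The block is \emph{full} once its charge is at least $\sigma|I|$.

Make $\ell$ \emph{passes}, each consisting of one \emph{iteration} for each of $b=k,k/2,\ldots,1$ in this order. There are at most $\ell^2/8$ iterations in total. An iteration draws a fresh sample $Z\subseteq U$, taking each element independently with probability $1/b$. Except with probability $e^{-\ell}$, we have $|Z|\le2m/b$. It then does the following for each power of two $r\le\rho$.
\begin{enumerate}
\item Partition $Z$ into $p/r$ possibly empty groups $Z_j$ of at most $\sigma r/(4b)$ elements. Let $z_j$ be $4b$ on $Z_j$ and zero elsewhere.
\item With one batch of level $r$, compute $D_{Ij}=\bigl(M_\beta(G_I,z_j)\cap Z_j\bigr)\setminus G_I$ for all $j$ and all blocks $I$ of length $r$ that hold a set.
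\item For each such $I$ and for $j=1,2,\ldots,p/r$ in turn, if $I$ is not full, add $D_{Ij}$ to $G_I$ and add $4b|D_{Ij}|$ to its charge.
\end{enumerate}

\begin{claim}\label{clm:charge}
At all times $h(G_I)\le3\sigma|I|$, and every batch satisfies the hypothesis of Lemma~\ref{lem:grid}.
\end{claim}

\begin{proof}
One addition charges at most $\sigma|I|$, so the charge stays below $2\sigma|I|$. By \eqref{eq:size}, $h(D_{Ij}\mid G_I)\le4b|D_{Ij}|$ when $D_{Ij}$ is computed. By \eqref{eq:dim}, this still holds when $D_{Ij}$ is added. So $h(G_I\mid T_I)$ is at most the charge, and \eqref{eq:inv} gives the first statement.

Now let $I'$ be a block of length $ar\le\rho$ with $T_{I'}\neq\emptyset$, and let $G$ be the union of the sets $G_I$ over its sub-blocks of length $r$. By \eqref{eq:dim} and \eqref{eq:inv},
\[
h(G)\le h(T_{I'})+\sum_I h(G_I\mid T_I)\le3\sigma ar .
\]
If $z$ is a sum of $a$ of the vectors $z_j$, then $z(U)\le\sigma ar$. So $|M_\beta(G,z)|\le4\sigma r\cdot a$ by \eqref{eq:size}.
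\end{proof}

The next claim recovers $X$ in spite of the penalty. Its averaging step is in the spirit of the sampling lemma of Karger, Klein and Tarjan \cite{KKT95}.

\begin{claim}\label{clm:grow}
Except with probability $k2^{-\ell}$, every block $I$ of length at most $\rho$ that has $x\in T_I$ and is not full after the last pass satisfies $X\subseteq G_I$.
\end{claim}

\begin{proof}
Define an auxiliary set $Y\subseteq X$, initially $\{x\}$. Call $u\in X$ \emph{cheap} in an iteration if $h(\{u\}\mid Y)<4b$ at its start. The iteration replaces $Y$ by the set $Y'$ obtained by adding all cheap elements of $Z$.

We first show by induction that $Y\subseteq G_I$ for every block $I$ as in the claim. Let $u\in Z_j\setminus G_I$ be cheap, and let $S=M_\beta(G_I,z_j)$. Put $g(\cdot)=\ex(\cdot)/\beta+|\cdot|$, and let $S'$ attain $h(G_I\cup\{u\})$. By submodularity and \eqref{eq:dim},
\[
g(S\cup S')-g(S)\le g(S')-g(S\cap S')\le h(\{u\}\mid G_I)<4b .
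\]
If $u\notin S$, then $z_j(S\cup S')\ge z_j(S)+4b$, although $S$ minimizes $g-z_j$. So $u\in D_{Ij}$. As $I$ is never full, $u$ is added to $G_I$.

It remains to show that $Y$ reaches $X$. Condition on the set $Y_0$ at the start of a pass, and let $y=|X\setminus Y_0|$. During the pass, $h(Y)$ increases by at most $h(X)-h(Y_0)\le y$. In the first iteration every $u\in X$ is cheap, because $h(\{u\}\mid Y_0)\le y\le k$. In the last iteration $Z=U$, so every cheap element joins $Y$. Hence an element left outside $Y$ is cheap in some iteration with $b>1$ and not cheap in the next. That is, it satisfies $h(\{u\}\mid Y')\ge2b$.

Fix an iteration, condition on the past, and let $u_1,\ldots,u_a$ be the cheap elements. Then
\[
h(Y')-h(Y)=\sum_{i=1}^a\mathbf 1[u_i\in Z]\cdot h\bigl(\{u_i\}\mid Y\cup(Z\cap\{u_1,\ldots,u_{i-1}\})\bigr).
\]
The two factors of each term are independent, and the second is at least $h(\{u_i\}\mid Y')$ by \eqref{eq:dim}. Therefore
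\[
\sum_{i=1}^a\mathbb E\bigl[h(\{u_i\}\mid Y')\bigr]\le b\cdot\mathbb E[h(Y')-h(Y)].
\]
By Markov's inequality, the expected number of $i$ with $h(\{u_i\}\mid Y')\ge2b$ is at most $\frac12\mathbb E[h(Y')-h(Y)]$. Summing over the pass, at most $y/2$ elements are left outside $Y$ in expectation. After $\ell$ passes, $\mathbb E|X\setminus Y|\le k2^{-\ell}$.
\end{proof}

For every block $I$ that holds a set and is not full, output the piece $G_I$ and delete the terminals of $I$ from $T$. If $x$ is deleted, we have succeeded by Claim~\ref{clm:grow}. So assume that $x$ remains.

\paragraph{Step 4c: regrouping.} For each power of two $r\le\rho$, consider the blocks of length $r$ that still contain a terminal. All of them are full. Greedily select a maximal family of them whose sets $G_I$ are pairwise disjoint. Pick one remaining terminal from each selected block, and let $\Gamma_r$ be the set of these \emph{centers}.

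In one iteration, an element of $Z$ is charged to at most one selected block. So their charges sum to at most $8m\cdot\ell^2/8=m\ell^2$, and
\begin{equation}\label{eq:centers}
|\Gamma_r|\le\frac{m\ell^2}{\sigma r}=\frac{\nu}{4\ell r}.
\end{equation}
Let $t\in T$ lie in the block $I$ of length $r$. By maximality, $G_I$ meets the set of some selected block. Let $\pi_r(t)$ be the center of that block. Claim~\ref{clm:charge} and \eqref{eq:subadd} give
\begin{equation}\label{eq:near}
h(\{t,\pi_r(t)\})\le6\sigma r .
\end{equation}

Build a graph on $T$, omitting loops. Join each $t\in T$ to $\pi_1(t)$ by an edge of length $12$. For $r<\rho$, join each $t\in\Gamma_r$ to $\pi_{2r}(t)$ by an edge of length $24r$. Every component contains a member of $\Gamma_\rho$. By \eqref{eq:centers}, the total length is at most $24\nu+(6\nu/\ell)\log\rho\le30\nu$.

In each component, walk around a spanning tree, using each edge twice. Lay these walks along the integers, starting at $1$ and leaving a gap of length $\rho$ between consecutive walks. The new slot of a terminal is the position of its first visit. These slots are distinct, and they are at most $1+60\nu+\rho|\Gamma_\rho|\le p$.

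\begin{claim}
With the new slots, \eqref{eq:inv} holds at scale $\beta/2$.
\end{claim}

\begin{proof}
Let $h$ now refer to scale $\beta/2$, and let $|I|\le\rho$. If $I$ contains one terminal, then $h(T_I)\le4k\le\sigma$ by \eqref{eq:single}. If it contains several, they lie on a stretch of a single walk, of length less than $|I|$. By \eqref{eq:near}, an edge $\{t,t'\}$ of length $L$ has $h(\{t,t'\})\le\sigma L$. Consecutive edges of the stretch share an endpoint, so \eqref{eq:subadd} gives $h(T_I)\le\sigma|I|$.
\end{proof}

\paragraph{Step 5: the remaining terminals.} Let $\beta$, $h$ and $\Gamma_\rho$ be those of the last scale. Compute $B_U(c,m\beta)$ for every $c\in\Gamma_\rho$. Let $B_1,B_2,\ldots$ be those balls that have at most $3m/4$ elements. Output the pieces $B_i\setminus(B_1\cup\dots\cup B_{i-1})$.

\begin{claim}\label{clm:last}
One of these pieces contains $X$.
\end{claim}

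\begin{proof}
Let $c=\pi_\rho(x)$ and $B=B_U(c,m\beta)$. By \eqref{eq:near}, $h(\{c,x\})\le6\sigma\rho\le m$. Hence
\[
\lambda\le F_U(\{c\})\le F_U(\{c,x\})\le\lambda+m\beta .
\]
Lemma~\ref{lem:basic}(c) gives $x\in B$ and $\ex(B)\le m^2\beta$. By the choice of the last scale and \eqref{eq:Delta}, $m^2\beta<\Delta/(2m^4)\le\Delta^*$. Since $B\subseteq Q$, the definition of $\Delta^*$ gives $|B|\le3m/4$. So some $B_i$ meets $X$. The first such ball contains $X$, again by Lemma~\ref{lem:basic}(c), and so does its piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The pieces of Steps 1, 2 and 5 are pairwise disjoint and have at most $3m/4$ elements each. Their squared sizes sum to at most $3m^2/4$. A piece of Step 4b from a block of length $r$ has at most $r+\sigma r/4\le\sigma r$ elements, because each added element is charged at least $4$. Over all scales, these pieces contribute at most
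\[
\ell\sum_r\frac pr(\sigma r)^2\le2\ell p\sigma^2\rho\le m^2/8
\]
by \eqref{eq:rho}. This proves the first property.

By Claim~\ref{clm:last}, the procedure succeeds unless one of the failure events occurs. Their total probability is at most
\[
1/\ell+e^{-\ell/2}+e^{-\ell/6}+n^2e^{-\ell}+(3/4)^\ell+\ell^3e^{-\ell}+\ell n2^{-\ell}\le2/\ell .
\]

There are at most $\ell$ scales, $\ell^2$ iterations per scale and $\ell$ levels. So there are $O(\ell^4)$ batches, of total cost $O(\ell^{18}m^2)$, each taking $O(\ell)$ rounds. The other calls cost $O(\ell^7m^2)$ and take $O(1)$ rounds. Our estimates bound $|W|$, and not only $|W\setminus A|$, for every call. Hence all calls and answers can be written as lists in $\tO(m^2)$ operations. Sampling, forming unions, selecting centers and laying out the walks fit within the same bound.
\end{proof}

\section{Optimality of the exponent}\label{sec:lower}

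The next theorem shows that, for $1\le c<2$, no reduction of this kind has call sizes whose $c$-th powers sum to $\tO(n^c)$. The case $c=1$ is the guarantee of \cite{MN21}.

\begin{theorem}
Let $n\ge4$. Suppose an algorithm accesses $f$ only through calls, whose sizes always sum to at most $L$, and finds a non-trivial minimizer of every submodular $f$ with probability at least $2/3$. Then $L\ge\frac23\binom n2-1$.
\end{theorem}

\begin{proof}
Let $f_0(\emptyset)=0$, let $f_0(S)=2n$ for $|S|=1$, and let $f_0(S)=3n-|S|$ for $|S|\ge2$. This is a concave function of $|S|$, hence submodular. For a pair $E=\{a,b\}$, let $f_E$ agree with $f_0$ except that $f_E(E)=2n-1$. Then $E$ is its unique non-trivial minimizer.

To see that $f_E$ is submodular, we only need $f_E(E)+f_E(S)\ge f_E(E\cap S)+f_E(E\cup S)$ for $S$ incomparable with $E$. If $|E\cap S|=1$, both sides equal $2n-1+f_0(S)$. If $E\cap S=\emptyset$, the left side is at least $4n-1$ and the right side is at most $3n$.

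Say that a call $(A,W,w)$ \emph{exposes} $E$ if $E$ is one of its minimizers under $f_E$. Otherwise the call has the same answer under $f_E$ and $f_0$. We claim that a call of size $s$ exposes at most $s$ pairs. If $A\ne\emptyset$, at most $s$ pairs are feasible. Let $A=\emptyset$ and let $E$ be exposed. Comparing $E$ with $\emptyset$ gives $\min(w_a,w_b)\le\frac12-n$. Comparing $E$ with $E\cup\{v\}$ gives $w_v\ge2-n$ for all $v\in W\setminus E$. So $E$ contains every element of $W$ of least weight, and the claim follows.

Fix the random bits. The run on $f_0$ exposes at most $L$ pairs and outputs one set. The algorithm is therefore correct on at most $L+1$ of the functions $f_E$. Averaging over the random bits gives $L+1\ge\frac23\binom n2$.
\end{proof}

\section{Application I: Time complexity of non-trivial minimization}\label{sec:time}

Ene and Nguyen \cite[Theorem 1]{EN26} give a randomized algorithm, using exact real arithmetic, that with high probability minimizes a submodular function on $s$ elements in $O(s^2\log s\cdot\EO+s^3\log^{O(1)}s)$ time. We work in the same model.

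\begin{lemma}\label{lem:time}
A non-trivial minimizer of an integer-valued submodular function can be found with high probability in $\tO(n^2\,\EO+n^3)$ time, however large its values are. The same holds for a minimizer over the non-empty sets.
\end{lemma}

\begin{remark}
Running the algorithm of \cite{EN26} $O(n)$ times gives $\tO(n^3\,\EO+n^4)$. Lemma~\ref{lem:time} saves a factor of $n$ in both terms, and so matches their bound for unconstrained minimization up to logarithms.
\end{remark}

\begin{proof}
Run $\cB$. The numbers $\alpha$ of Step 2 and $\gamma,\eta,\Delta$ of Step 3 are integers, and there are at most $\ell$ scales. So the objective of every call takes values in $2^{-\ell}\mathbb Z$. Adding or subtracting $2^{-\ell}|S|/(n+1)$ makes its minimal or maximal minimizer the unique one.

Answer calls of constant size by enumeration. Answer any other call by the best of $O(\log n)$ runs of the algorithm of \cite{EN26}. All $\tO(n^2)$ calls are then answered correctly with high probability. Their sizes $s_i$ satisfy $\sum_is_i^2=\tO(n^2)$, and hence $\sum_is_i^3=\tO(n^3)$. Preparing the argument and the modular term of an evaluation takes $O(n)$ time, which adds $\tO(n^3)$ in total.
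\end{proof}

\section{Application II: Listing sets in order of value}\label{sec:list}

The method of Vazirani and Yannakakis \cite{VY92} for listing cuts by weight applies to any submodular function and uses $O(n)$ minimizations per set. We remove this factor of $n$ by combining Lemma~\ref{lem:time} with the binary partition scheme of Hamacher and Queyranne \cite{HQ85}. For graphs, second minimum $(s,t)$-cuts are likewise obtained from directed global minimum cuts \cite{FLSW26}.

\begin{lemma}
Let $f$ be an integer-valued submodular function and let $j\le 2^n$ be polynomially bounded in $n$. With high probability, $j$ sets of least value can be listed in non-decreasing order of value, in $\tO(n^2\,\EO+n^3)$ time per set.
\end{lemma}

\begin{proof}
Start by listing a minimizer of $f$. Maintain a partition of $2^V$ into intervals $\{S:A\subseteq S\subseteq W\}$, each containing exactly one listed set $S_0$, which minimizes $f$ on that interval. For each interval with more than one member, store a best set other than $S_0$.

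For any $S\ne S_0$ in the interval, submodularity gives $f(S\cup S_0)\le f(S)$ and $f(S\cap S_0)\le f(S)$, and one of these two sets differs from $S_0$. So the stored set can be found by minimizing $f(S_0\cup D)$ over non-empty $D\subseteq W\setminus S_0$, and $f(S_0\setminus D)$ over non-empty $D\subseteq S_0\setminus A$.

The next set to list is the best stored set $S_1$. Split its interval on an element that lies in exactly one of $S_0$ and $S_1$. This restores the invariant. Finding the stored sets of the two halves takes at most four applications of Lemma~\ref{lem:time}, each repeated until its error probability is polynomially small in $n$.
\end{proof}

\end{document}
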